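\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Convolutional Dictionary Learning with Singular Majorizers:\\
Exact Convergence Condition and Linear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block proximal gradient method using a majorizer (BPG-M) was introduced by
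Chun and Fessler for convolutional dictionary learning (CDL). Their theorem,
that limit points are Nash points, requires uniformly positive definite
majorization matrices. The majorizers used in CDL violate this requirement as
soon as a filter falls out of use. This paper determines exactly which blocks
can be exempted from it. The guarantee survives if and only if no block is
updated between two exempt blocks to which it is coupled. In CDL every block can
be exempted. We then show that multi-block BPG-M, with its original majorizers
and extrapolation, converges to a critical point of the CDL cost for every
training set and every feasible initialization. For almost every training set
the convergence is linear, again from every feasible initialization. For
two-block BPG-M the same holds for the codes and for all filters that remain in
use. The linear rate depends on the degeneracy of the majorizers. In a dictionary
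learning example, the cost does not have {\L}ojasiewicz exponent $1/2$ on an open
set of data, and an arbitrarily small positive floor on the majorizers slows the
convergence to order $1/i$ from some initializations.
\end{abstract}

\section{Introduction}

Convolutional dictionary learning (CDL) represents training images as sums of
small filters convolved with sparse codes \cite{Heide}. Its cost is convex in the
filters and convex in the codes, but not jointly convex, and it is usually
minimized one block at a time. Chun and Fessler \cite{CF} proposed the
\textit{block proximal gradient method using a majorizer} (BPG-M) for this
purpose. It replaces the Lipschitz constants in the method of Xu and Yin
\cite{XY} by majorization matrices. The main theorem of \cite[\S III-B]{CF} states
that every limit point of BPG-M is a Nash point. Convergence of the whole
sequence is obtained there when the stationary points are isolated, and no rate
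is proved.

Two difficulties separate that theorem from the algorithm as it is run. The
first is the hypothesis $M\succeq\beta I$, with a fixed $\beta>0$, on every
majorization matrix. The majorizer for a filter is built from its sparse code and
vanishes with that code, and the $\ell^1$ penalty is designed to make codes
vanish. The hypothesis cannot simply be deleted, because block methods with
nonunique minimizers can cycle \cite{Powell}. The second difficulty is the
geometry of the cost. Two equal filters can divide a code between them in many
ways, and an unused filter can typically be perturbed at no cost. Critical points
therefore need not be isolated, and they can be degenerate for an open set of
training data.

This paper resolves both difficulties without modifying the majorizers.
\textit{1)} For general block multi-convex problems with separable constraints,
we give a necessary and sufficient condition under which a set of blocks needs no
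lower bound (Theorem~\ref{t:exact}). \textit{2)} For CDL, we prove convergence of
the iterates with no assumption on the data or on the limit, and a linear rate for
almost all data (Theorem~\ref{t:cdl}). \textit{3)} We show that enforcing the
lower bound can destroy the linear rate (Proposition~\ref{p:floor}).
Section~\ref{s:model} describes the model and earlier work.
Section~\ref{s:bpg} analyzes BPG-M with singular majorizers, and
Section~\ref{s:cdl} treats CDL. All proofs are in the supplementary material that
follows the references; its numbers carry the prefix ``S''.

\section{CDL Model and Existing Convergence Guarantees}\label{s:model}

We consider the real-valued problem
\begin{equation}\label{e:cdl}
\min_{\{d_k\},\{z_k\}}\ \frac12\Big\|y-\sum_{k=1}^K\cC(d_k,z_k)\Big\|^2
+\alpha\sum_{k=1}^K\|z_k\|_1
\quad\text{s.t. }\|d_k\|\le1,\ k\in[K],
\end{equation}
where $\alpha>0$, $y\in\bbR^N$ stacks the training signals, $d_k\in\bbR^D$ is the
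$k$th filter, $z_k\in\bbR^Q$ stacks its codes for all signals, and $\cC$ is
bilinear. In the model of \cite{Heide,CF}, $\cC$ is convolution followed by
boundary truncation or sampling. We use only bilinearity, so patch-based
dictionary learning is included.

Convergence of the whole sequence under the Kurdyka--{\L}ojasiewicz property is
well understood for block proximal gradient methods \cite{XY,PALM}, also with
variable metrics and extrapolation \cite{CPR,Ochs,TITAN}. These analyses bound the
block metrics from below; see, for example, \cite[Cond.~4]{TITAN}. So does the
extension of BPG-M in \cite{CAOL}. Hien, Leplat and Gillis \cite[(C4)]{BMMe}
assume instead that a vanishing surrogate distance forces a vanishing step, and
Lyu and Li \cite{LyuLi} add a shrinking trust region to the algorithm.

The closest result without a lower bound is due to Grippo and Sciandrone
\cite{GS}. Exact minimization over $B$ blocks has critical limit points if $B=2$,
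or if the cost is strictly quasiconvex in each of the first $B-2$ blocks. See
\cite{LBNL} for related results on majorization-minimization. Their idea is to
read the optimality of the last block from its previous update and that of the
other blocks from their next update. This idea is the starting point of our
Theorem~\ref{t:exact}. Their theorem does not cover extrapolation or the
$2K$-block scheme of \cite{CF}, and it does not give convergence of the iterates.

Linear rates are normally derived from the {\L}ojasiewicz exponent $1/2$
\cite{AB,LiPong}. Nondegeneracy of this kind is known for semialgebraic costs
under generic linear perturbation of all variables \cite{DIL}, for rank-one
approximation of generic tensors \cite{HuLi}, and at global minimizers of several
matrix factorization models \cite{JO}. That route is closed for \eqref{e:cdl}, as
Section~\ref{s:floor} shows.

\section{Convergent BPG-M with Singular Majorizers}\label{s:bpg}

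\subsection{BPG-M -- Setup}

Let $x=(x_1,\dots,x_B)\in\bbR^n$ and consider
\begin{equation}\label{e:prob}
\min_x\ F(x):=f(x)+R(x),\qquad
f(x)=\tfrac12\|y-A(x)\|^2+\phi(x),\qquad R(x)=\sum_{b=1}^Br_b(x_b).
\end{equation}
Each $r_b$ is proper, closed and convex, $A$ is affine in each block, and $\phi$ is
continuously differentiable and convex in each block. Taking $A=0$ and $y=0$ gives
an arbitrary continuously differentiable block multi-convex $f$. Constraints are
included in the $r_b$. Constraints that couple different blocks, which \cite{CF}
allows but does not use for CDL, are not treated here. With the residual
$e(x)=y-A(x)$ and the Jacobian $J_b=\partial A/\partial x_b$, we have
\begin{equation}\label{e:grad}
\nabla_bf(x)=\nabla_b\phi(x)-J_b(x)^Te(x).
\end{equation}

Start from $x^{(1)}=x^{(0)}$ with $F(x^{(1)})<\infty$. Write
$x^{(i,b)}=(x_1^{(i+1)},\dots,x_b^{(i+1)},x_{b+1}^{(i)},\dots,x_B^{(i)})$, and let
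$f_b^{(i)}$ be $f$ as a function of block $b$, with the other blocks fixed as in
$x^{(i,b-1)}$. In sweep $i$, for $b=1,\dots,B$, BPG-M chooses a matrix $M_b^{(i)}$
and an extrapolated point $\acute x_b^{(i)}$, and sets
\begin{equation}\label{e:update}
x_b^{(i+1)}\in\argmin_u\ \ip{\nabla f_b^{(i)}(\acute x_b^{(i)})}{u}
+\tfrac12\|u-\acute x_b^{(i)}\|_{M_b^{(i)}}^2+r_b(u).
\end{equation}
This form of the update makes sense for singular $M_b^{(i)}$. We consider runs in
which the minimizers exist, which is automatic in CDL.

\subsection{BPG-M -- Convergence Analysis}

Fix a set $\cS\subseteq[B]$ of \textit{exempt} blocks. We use three assumptions.
\begin{itemize}
\item[] \textit{Assumption 1)} $\inf F>-\infty$.
\item[] \textit{Assumption 2)} There are $\Lambda,\beta>0$ such that
$0\preceq M_b^{(i)}\preceq\Lambda I$ for all $b$, and $M_b^{(i)}\succeq\beta I$ for
$b\notin\cS$. For all $u,v$,
\begin{equation}\label{e:major}
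f_b^{(i)}(u)\le f_b^{(i)}(v)+\ip{\nabla f_b^{(i)}(v)}{u-v}
+\tfrac12\|u-v\|^2_{M_b^{(i)}}.
\end{equation}
\item[] \textit{Assumption 3)} There is $\delta\in[0,1)$ such that, for all $b$ and $i$,
\[
\|\acute x_b^{(i)}-x_b^{(i)}\|_{M_b^{(i)}}
\le\delta\|x_b^{(i)}-x_b^{(i-1)}\|_{M_b^{(i-1)}}.
\]
\end{itemize}
Assumption 3 follows from the commutation and extrapolation conditions of
\cite{CF}, and it permits arbitrary restarts. A condition of this form is used in
\cite{CAOL}.

\begin{definition}[Critical and Nash points]
A point $\bar x$ is critical if
$0\in\partial F(\bar x)=\nabla f(\bar x)+\partial R(\bar x)$. It is a Nash point if
$F(\bar x)$ is finite and cannot be decreased by changing one block.
\end{definition}

The two notions coincide for \eqref{e:prob}, since $R$ is separable and $F$ is convex
in each block.

\begin{definition}[Coupling graph and one-sided set]
A graph $\cG$ on $[B]$ is a coupling graph for \eqref{e:prob} if, for each $b$, the
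maps $\nabla_b\phi$ and $J_b$ depend only on $x_b$ and on the blocks adjacent to $b$.
The set $\cS$ is one-sided for $\cG$ if there are no indices $a<b<c$ such that
$a,c\in\cS$ and both $a$ and $c$ are adjacent to $b$.
\end{definition}

The complete graph is always a coupling graph. Interaction through the residual
$e$ in \eqref{e:grad} does not create an edge. Define $\sigma_0=0$ and
\[
\sigma_i^2=\sum_{b=1}^B\|x_b^{(i+1)}-x_b^{(i)}\|^2_{M_b^{(i)}},\qquad
H_i=F(x^{(i)})+\frac{\delta^2}{2}\sigma_{i-1}^2.
\]

\begin{proposition}[Descent in the majorizer seminorm]\label{p:descent}
The majorization \eqref{e:major} and Assumption 3 imply
$H_i-H_{i+1}\ge\frac{1-\delta^2}{2}\sigma_i^2$. Under Assumption 1, it follows that
$\sum_i\sigma_i^2<\infty$ and that $H_i$ and $F(x^{(i)})$ have a common limit $F^*$.
\end{proposition}
\noindent\textit{Proof:} See Lemma~\ref{l:step}.

\smallskip
An exempt block can move by a fixed amount in every sweep while $\sigma_i\to0$. The
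next theorem says exactly when such motion is harmless.

\begin{theorem}[Exact condition for Nash limit points]\label{t:exact}
Fix a graph $\cG$ on $[B]$ and a set $\cS\subseteq[B]$.
\begin{itemize}
\item[(a)] Suppose that $\cS$ is one-sided for $\cG$. For every problem
\eqref{e:prob} with coupling graph $\cG$ and every run satisfying Assumptions 1--3,
each limit point of $\{x^{(i)}\}$ is a critical point, hence a Nash point.
\item[(b)] Suppose that $\cS$ is not one-sided for $\cG$. Then there are a problem
with coupling graph $\cG$ and a bounded run satisfying Assumptions 1--3 such that
no limit point is a Nash point. One can take $f$ quadratic, the $r_b$ indicators of
boxes, every $M_b^{(i)}$ positive definite, and no extrapolation.
\end{itemize}
\end{theorem}
\noindent\textit{Proof:} See Section~\ref{s:pexact}.

\begin{remark}\normalfont
The case $\cS=\emptyset$ is the theorem of \cite{CF} for separable constraints. For
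the complete graph, any two consecutive blocks can be exempt, and no other set with
two or more elements can. If $\cG$ is a matching, or if $\cG$ is bipartite and one
side is updated before the other, all blocks can be exempt.
\end{remark}

We say that $F$ has \textit{exponent} $\theta\in[1/2,1)$ at $\bar x$ if there are
$C,\tau>0$ such that $(F(x)-F(\bar x))^\theta\le C\|g\|$ whenever
$g\in\partial F(x)$, $\|x-\bar x\|<\tau$ and $0<F(x)-F(\bar x)<\tau$. A proper closed
semialgebraic function has some exponent at each critical point \cite{BDLS,ABRS}.

\begin{theorem}[Finite length in the majorizer seminorm]\label{t:length}
In the setting of Theorem~\ref{t:exact}(a), suppose that $\{x^{(i)}\}$ is bounded and
that $\nabla\phi$ is locally Lipschitz.
\begin{itemize}
\item[(a)] $\sum_i\|x^{(i)}-\prox_R(x^{(i)}-\nabla f(x^{(i)}))\|^2<\infty$.
\item[(b)] If $F$ is semialgebraic, then $\sum_i\sigma_i<\infty$. The residuals
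$e(x^{(i)})$ and all blocks outside $\cS$ converge.
\item[(c)] If $F$ has exponent $1/2$ at every limit point, then $\sigma_i=O(\rho^i)$
for some $\rho<1$.
\end{itemize}
\end{theorem}
\noindent\textit{Proof:} See Section~\ref{s:plength}.

\smallskip
Theorem~\ref{t:length} does not give convergence of the exempt blocks. For CDL we
obtain it from the structure of the model.

\section{Convergent CDL: Two-Block and Multi-Block Updates}\label{s:cdl}

\subsection{Majorizer Conditions}

Problem \eqref{e:cdl} has the form \eqref{e:prob} with $\phi=0$. The
\textit{two-block} scheme updates all filters and then all codes. The
\textit{multi-block} scheme updates $d_1,z_1,\dots,d_K,z_K$ in this order. In both
cases the coupling graph can be taken to be a matching, so we take $\cS=[B]$ and
impose no lower bound. We add an upper bound instead.
\begin{itemize}
\item[] \textit{Assumption 4)} The majorizers are diagonal. There are $c_0>0$ and
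$\kappa\in\{1,2\}$ such that the entries belonging to $d_k$ in sweep $i$ are at most
$c_0\|z_k^{(i)}\|_1^\kappa$. If $z_k^{(i)}=0$, then $d_k^{(i+1)}=d_k^{(i)}$.
\end{itemize}
The last sentence only breaks a tie: when $z_k^{(i)}=0$, the cost in \eqref{e:update}
does not depend on $d_k$.

\begin{remark}[The designs of Chun and Fessler]\normalfont
With this tie rule, the five designs M-(i)--M-(v) in \cite[Table~I]{CF} satisfy
Assumptions 2 and 4 for all data. They are diagonal majorizers and are continuous
functions of the variables. Proposition~\ref{p:descent} does not use $\Lambda$, and
it gives $\alpha\sum_k\|z_k^{(i)}\|_1\le F(x^{(1)})$. Hence the iterates and the
majorizers are bounded. The entries for $d_k$ are bounded by a constant times
$\|z_k\|\sum_{k'}\|z_{k'}\|$ in the two-block designs M-(i)--M-(iv), and by a constant
times $\|z_k\|^2$ in the multi-block design M-(v). Thus $\kappa=1$ and $\kappa=2$,
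respectively. The diagonal extrapolation rule of \cite[\S III-C]{CF} satisfies
Assumption 3 with either momentum formula and either restart test; a coordinate
whose majorizer entry is zero may be given weight zero.
\end{remark}

\subsection{Convergence and Rate}

\begin{theorem}[Convergence of BPG-M for CDL]\label{t:cdl}
Apply either scheme to \eqref{e:cdl} from any feasible point, under Assumptions 2--4
with $\cS=[B]$.
\begin{itemize}
\item[(a)] For every $y$, all limit points are critical. The residuals converge, the
codes converge to a limit $\bar z$, and every filter with $\bar z_k\ne0$ converges.
\item[(b)] If $\kappa=2$, then for every $y$ all filters converge. Hence the whole
sequence $\{x^{(i)}\}$ converges to a critical point.
\item[(c)] There is a semialgebraic set $\cN\subset\bbR^N$ of dimension less than
$N$, depending only on $\cC$, $K$ and $\alpha$, with the following property. If
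$y\notin\cN$, then $F(x^{(i)})$ and all the convergent sequences in (a) and (b) are
within $O(\rho^i)$ of their limits, for some $\rho<1$.
\end{itemize}
\end{theorem}
\noindent\textit{Proof:} See Section~\ref{s:pcdl}.

\smallskip
In particular, the multi-block algorithm of \cite{CF} always converges, and it
converges linearly for Lebesgue-almost every training set. No isolation, strict
complementarity or rank condition is needed at the limit. The factor $\rho$ may
depend on the run.

The rate comes from the following mechanism. As a code shrinks, the gradient with
respect to its filter shrinks in proportion, but the majorizer shrinks at least as
fast. The filter update therefore still gains a fixed fraction of what is available
to it. A finiteness argument over sign patterns shows that this gain dominates the
contribution of that filter to the cost gap.

\subsection{Effect of a Floor on the Majorizers}\label{s:floor}

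One could satisfy the hypothesis of \cite{CF} by replacing small majorizer entries
with a constant $\beta$. The next result shows what this can cost.

\begin{proposition}[A floor can destroy the linear rate]\label{p:floor}
In \eqref{e:cdl}, let $K=2$ and $\cC(d,z)=zd$ with $d\in\bbR^2$ and $z\in\bbR$. Run
the multi-block scheme without extrapolation, with majorizer $1$ for each code and
$\max\{z_k^2,\beta\}I$ for $d_k$. If $0<\beta\le1$ and $\|y\|>\alpha+\sqrt\beta$, then
from some feasible point the iterates converge to a limit $\bar x$ with
$\|x^{(i)}-\bar x\|\asymp1/i$.
\end{proposition}
\noindent\textit{Proof:} See Section~\ref{s:pfloor}.

\smallskip
With $\beta=0$, the same algorithm satisfies Assumption 4 with $\kappa=2$, so for
almost every $y$ it converges linearly from every feasible point. Moreover,
Proposition~\ref{p:floor} and Theorem~\ref{t:length}(c), with $\cS=\emptyset$, show
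that for every $y$ with $\|y\|>\alpha$ this cost has a critical point at which it
does not have exponent $1/2$. Thus Theorem~\ref{t:cdl}(c) cannot be obtained by
proving exponent $1/2$ for generic data.

\section{Conclusion}

The lower bound on the majorizers of BPG-M can be dropped precisely on one-sided
sets of blocks. In CDL it can be dropped everywhere, and the unmodified majorizers
give convergence for all data and a linear rate for almost all data.

Three questions remain open. For the two-block designs we have not proved
convergence of a filter whose code tends to zero, although such a filter
contributes nothing to the limiting model. We have no explicit bound on $\rho$.
Finally, part (c) of Theorem~\ref{t:cdl} says nothing about data confined to a proper
subspace, such as images with exactly zero mean; parts (a) and (b) apply to such data.

\section*{Appendix: Notation}

We write $[B]=\{1,\dots,B\}$. The norm $\|\cdot\|$ is Euclidean, and
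$\|h\|_M^2=h^TMh$ for $M\succeq0$. The map
$\prox_R(v)=\argmin_u R(u)+\frac12\|u-v\|^2$ is the Euclidean proximal map,
$(\cdot)^\dagger$ is the pseudoinverse, and $t_+=\max\{t,0\}$. Constants in
$O(\cdot)$ may depend on the problem and the run, but not on $i$. We write
$a_i\asymp b_i$ when $a_i=O(b_i)$ and $b_i=O(a_i)$.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\Roman{section}}
\renewcommand{\thesectiondis}{S.\Roman{section}.}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large Supplementary Material\end{center}

\section{Useful Lemmas and Their Proofs}

The optimality condition of \eqref{e:update} reads
\[
\xi_b^{(i)}:=-\nabla f_b^{(i)}(\acute x_b^{(i)})
-M_b^{(i)}(x_b^{(i+1)}-\acute x_b^{(i)})\in\partial r_b(x_b^{(i+1)}).
\]
Put
\[
\gamma_{i,b}=r_b(x_b^{(i)})-r_b(x_b^{(i+1)})-\ip{\xi_b^{(i)}}{x_b^{(i)}-x_b^{(i+1)}}\ge0,
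\qquad \gamma_i=\sum_b\gamma_{i,b}.
\]
The subgradient inequality at $x_b^{(i+1)}$ can then be written as
\begin{equation}\label{e:epssub}
r_b(u)\ge r_b(x_b^{(i)})+\ip{\xi_b^{(i)}}{u-x_b^{(i)}}-\gamma_{i,b}
\quad\text{for all }u.
\end{equation}
Part (a) of the first lemma is the descent estimate of \cite{XY,CF}, with the term
$\gamma_i$ retained.

\begin{lemma}\label{l:step}
Under \eqref{e:major} and Assumption 3, the following hold for every vector $h$.
\begin{itemize}
\item[(a)] $H_i-H_{i+1}\ge\frac{1-\delta^2}{2}\sigma_i^2+\gamma_i$.
\item[(b)] For $p\in\{x_b^{(i)},x_b^{(i+1)}\}$,
$|\ip{\nabla f_b^{(i)}(p)+\xi_b^{(i)}}{h}|\le2(\sigma_i+\sigma_{i-1})\|h\|_{M_b^{(i)}}$.
\item[(c)] $\|J_b(x^{(i,b-1)})h\|\le\|h\|_{M_b^{(i)}}$. In particular,
$\|e(x^{(i,b)})-e(x^{(i,b-1)})\|\le\sigma_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\varphi,M,x,x^+,\acute x,\xi$ for
$f_b^{(i)},M_b^{(i)},x_b^{(i)},x_b^{(i+1)},\acute x_b^{(i)},\xi_b^{(i)}$.

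(a) Bound $\varphi(x)$ from below by convexity at $\acute x$, and $\varphi(x^+)$ from
above by \eqref{e:major} at $\acute x$. This gives
\begin{align*}
(\varphi+r_b)(x)-(\varphi+r_b)(x^+)
&\ge\ip{M(x^+-\acute x)}{x^+-x}-\tfrac12\|x^+-\acute x\|_M^2+\gamma_{i,b}\\
&=\tfrac12\|x^+-x\|_M^2-\tfrac12\|\acute x-x\|_M^2+\gamma_{i,b}.
\end{align*}
Sum over $b$ and apply Assumption 3.

(b) Let $t>0$. Bound $\varphi(u+th)$ from below by convexity at $v$ and from above by
\eqref{e:major} at $u$. Using \eqref{e:major} once more,
\[
t\ip{\nabla\varphi(v)-\nabla\varphi(u)}{h}
\le\varphi(u)-\varphi(v)-\ip{\nabla\varphi(v)}{u-v}+\tfrac{t^2}{2}\|h\|_M^2
\le\tfrac12\|u-v\|_M^2+\tfrac{t^2}{2}\|h\|_M^2.
\]
Dividing by $t$, optimizing over $t$, and doing the same for $-h$ yields
$|\ip{\nabla\varphi(v)-\nabla\varphi(u)}{h}|\le\|u-v\|_M\|h\|_M$. Now
\[
\nabla\varphi(p)+\xi=\nabla\varphi(p)-\nabla\varphi(\acute x)-M(x^+-\acute x),
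\]
and both $\|p-\acute x\|_M$ and $\|x^+-\acute x\|_M$ are at most
$\sigma_i+\sigma_{i-1}$.

(c) Since $\phi$ is convex and $A$ is affine in block $b$,
\[
\tfrac12\|J_bh\|^2\le\varphi(x+h)-\varphi(x)-\ip{\nabla\varphi(x)}{h}
\le\tfrac12\|h\|_M^2.\qedhere
\]
\end{proof}

From now on Assumptions 1--3 are in force. For $i\ge3$ set
$\eps_i=(H_{i-2}-H_{i+1})^{1/2}$. By Lemma~\ref{l:step}(a),
\begin{equation}\label{e:eps}
\sum_i\eps_i^2<\infty,\qquad
\sigma_{i-2}+\sigma_{i-1}+\sigma_i=O(\eps_i),\qquad \gamma_i\le\eps_i^2.
\end{equation}

\begin{lemma}\label{l:cert}
Let $\cS$ be one-sided for a coupling graph. There are vectors $\zeta^{(i)}$ with
\begin{equation}\label{e:zeta}
R(u)\ge R(x^{(i)})+\ip{\zeta^{(i)}}{u-x^{(i)}}-\eps_i^2\quad\text{for all }u,
\end{equation}
such that $\nabla f(x^{(i)})+\zeta^{(i)}\to0$ along every bounded subsequence of
$\{x^{(i)}\}$.

Suppose also that $\{x^{(i)}\}$ is bounded and $\nabla\phi$ is locally Lipschitz. Then
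$\|\nabla f(x^{(i)})+\zeta^{(i)}\|=O(\eps_i)$. Moreover, for
$\hat x^{(i)}=\prox_R(x^{(i)}+\zeta^{(i)})$ there is
$g^{(i)}\in\partial F(\hat x^{(i)})$ with
\begin{equation}\label{e:hat}
\|\hat x^{(i)}-x^{(i)}\|\le\eps_i,\qquad \|g^{(i)}\|=O(\eps_i),\qquad
|F(\hat x^{(i)})-F(x^{(i)})|=O(\eps_i^2).
\end{equation}
\end{lemma}

\begin{proof}
Fix $b$. If no exempt neighbor of $b$ precedes $b$, put
$\zeta_b^{(i)}=\xi_b^{(i)}$ and $\tilde x=x^{(i,b-1)}$. Otherwise no exempt neighbor
follows $b$, and we put $\zeta_b^{(i)}=\xi_b^{(i-1)}\in\partial r_b(x_b^{(i)})$ and
$\tilde x=x^{(i-1,b)}$. Summing \eqref{e:epssub} over blocks of the first kind and the
exact subgradient inequality over the others gives \eqref{e:zeta}.

In both cases Lemma~\ref{l:step}(b) and $M\preceq\Lambda I$ give
$\|\nabla_bf(\tilde x)+\zeta_b^{(i)}\|=O(\eps_i)$. The points $\tilde x$ and $x^{(i)}$
agree in block $b$ and in every exempt neighbor of $b$. In any other neighbor they
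differ by at most $(\sigma_i+\sigma_{i-1})/\sqrt\beta$. By Lemma~\ref{l:step}(c), their
residuals differ by $O(\eps_i)$. By \eqref{e:grad}, $\nabla_bf$ is a continuous function
of block $b$, its neighbors and the residual. This function is locally Lipschitz if
$\nabla\phi$ is. Both claims about $\nabla f(x^{(i)})+\zeta^{(i)}$ follow.

The rest is the argument of Br{\o}ndsted and Rockafellar \cite{BR}. Drop the index $i$
and let $\hat\zeta=x+\zeta-\hat x\in\partial R(\hat x)$. Then
\[
\ip{\zeta}{\hat x-x}-\eps^2\le R(\hat x)-R(x)\le\ip{\hat\zeta}{\hat x-x}
=\ip{\zeta}{\hat x-x}-\|\hat x-x\|^2.
\]
Hence $\|\hat x-x\|\le\eps$, and $g=\nabla f(\hat x)+\hat\zeta$ is $O(\eps)$. Adding
$f(\hat x)-f(x)=\ip{\nabla f(x)}{\hat x-x}+O(\eps^2)$ to the displayed bounds gives the
last estimate in \eqref{e:hat}.
\end{proof}

The next lemma is the usual {\L}ojasiewicz recursion \cite{AB}.

\begin{lemma}\label{l:rec}
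If $(F(x^{(i)})-F^*)_+=O(\eps_i^{1/\theta})$ for some $\theta\in[1/2,1)$, then
$\sum_i\eps_i<\infty$. If $\theta=1/2$, then $\eps_i=O(\rho^i)$ and
$|F(x^{(i)})-F^*|=O(\rho^{2i})$ for some $\rho<1$.
\end{lemma}

\begin{proof}
Let $E_i=H_i-F^*\ge0$. Then
$E_{i-2}\le F(x^{(i)})-F^*+\frac12\sigma_{i-1}^2+\eps_i^2$, so
$E_{i-2}^\theta\le C\eps_i$ for large $i$, with some $C>1$. If $\eps_i>0$, concavity
of $t\mapsto t^{1-\theta}$ gives
\[
\eps_i=\frac{E_{i-2}-E_{i+1}}{\eps_i}
\le C\,\frac{E_{i-2}-E_{i+1}}{E_{i-2}^\theta}
\le\frac{C}{1-\theta}\big(E_{i-2}^{1-\theta}-E_{i+1}^{1-\theta}\big).
\]
The right side is summable. If $\theta=1/2$, then $E_{i+1}\le(1-C^{-2})E_{i-2}$, so
$E_i$ decays geometrically. Finally, $\eps_i^2\le E_{i-2}$ and
$|F(x^{(i)})-F^*|\le E_i+\frac12\sigma_{i-1}^2$.
\end{proof}

The last lemma is used only for Theorem~\ref{t:cdl}(c). It is a real nonsmooth form of
Teissier's idealistic Bertini theorem \cite{Teissier}, which bounds derivatives in a
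generic parameter by derivatives in the other variables. Its proof uses semialgebraic
choice \cite[Ch.~6]{vdD} and the following Puiseux theorem with parameters \cite{Paw}.
\textit{If $U\subset\bbR^N$ is nonempty, open and semialgebraic, and $\Psi$ is a
bounded semialgebraic map on $U\times(0,1)$, then there are an open box $U'\subset U$,
an integer $\ell\ge1$ and $s_0>0$ such that $(y,s)\mapsto\Psi(y,s^\ell)$ extends
analytically from $U'\times(0,s_0)$ to $U'\times(-s_0,s_0)$.}

\begin{lemma}\label{l:generic}
Let $A:\bbR^n\to\bbR^N$ be polynomial, let $R$ be proper, closed, convex and
semialgebraic, and put $f_y=\frac12\|y-A(\cdot)\|^2$ and $F_y=f_y+R$. There is a
semialgebraic set $\cN$ of dimension less than $N$ with the following property. For
$y\notin\cN$ and each critical point $\bar x$ of $F_y$, there is $\tau>0$ such that
\[
\tau\|A(x)-A(\bar x)\|\le\|g\|
\quad\text{whenever }\|x-\bar x\|<\tau\text{ and }g\in\partial F_y(x).
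\]
\end{lemma}

\begin{proof}
The set $\cN$ of those $y$ for which the conclusion fails is semialgebraic, by
quantifier elimination. Suppose that it contains an open box $U$. By semialgebraic
choice, there are semialgebraic maps $\bar x(y)$, $x(y,t)$ and $g(y,t)$, for $y\in U$
and $0<t<1$, such that $\bar x(y)$ is critical for $F_y$ and
\begin{equation}\label{e:bad}
g\in\partial F_y(x),\qquad\|x-\bar x\|<t,\qquad\|g\|<t\|A(x)-A(\bar x)\|.
\end{equation}
Shrink $U$ so that $y$, $\bar x(y)$ and $R(\bar x(y))$ are bounded on it. Then $x$, $g$
and $\xi=g-\nabla f_y(x)\in\partial R(x)$ are bounded. So is $R(x)$, because
\[
\ip{-\nabla f_y(\bar x)}{x-\bar x}\le R(x)-R(\bar x)\le\ip{\xi}{x-\bar x}.
\]
Apply the Puiseux theorem to $(x,g,R(x))$ and substitute $t=s^\ell$. The maps $x$, $g$
and $\Phi(y,s)=F_y(x(y,s))$ extend analytically across $s=0$. By \eqref{e:bad},
$x(y,0)=\bar x(y)$ and $g(y,0)=0$.

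Fix $(y,s)$ with $s>0$. The function
$(y',s')\mapsto R(x(y',s'))-\ip{\xi(y,s)}{x(y',s')}$ is differentiable at $(y,s)$ and
has a minimum there. Its derivative therefore vanishes, which gives the chain rule
\[
\partial_s\Phi=\ip{g}{\partial_sx},\qquad
\nabla_y\Phi=y-A(x)+(\partial_yx)^Tg.
\]
These identities extend to $s=0$ by continuity. Subtracting the second identity at
$s=0$ from its value at $s$, and using the first, we obtain
\begin{equation}\label{e:bertini}
A(x(y,s))-A(\bar x(y))
=(\partial_yx)^Tg-\int_0^s\nabla_y\ip{g}{\partial_sx}(y,s')\,ds'.
\end{equation}
If $g\equiv0$, then \eqref{e:bertini} contradicts the strict inequality in
\eqref{e:bad}. Otherwise write $g=s^\nu\tilde g$, where $\tilde g$ is analytic and
$\tilde g(y_0,0)\ne0$ for some $y_0\in U'$. At $y_0$ the right side of
\eqref{e:bertini} is $O(s^\nu)$. Then \eqref{e:bad} gives
$\|g(y_0,s)\|=O(s^{\nu+\ell})$, again a contradiction. Thus $\cN$ has empty interior,
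and so its dimension is less than $N$.
\end{proof}

\section{Proof of Theorem \ref{t:exact}}\label{s:pexact}

(a) Let $x^{(i)}\to\bar x$ along a subsequence. By Lemma~\ref{l:cert},
$\zeta^{(i)}\to-\nabla f(\bar x)$ along it. Passing to the limit in \eqref{e:zeta} and
using lower semicontinuity of $R$ gives $-\nabla f(\bar x)\in\partial R(\bar x)$.

(b) The example is in the spirit of Powell's \cite{Powell}, but its first and last
blocks are uncoupled and its middle block has a constant majorizer. Choose $a<b<c$
with $a,c\in\cS$ both adjacent to $b$. Call these three blocks $u,v,w\in\bbR^2$. Let
\[
A=0,\qquad y=0,\qquad \phi=\ip{v}{u+w},
\]
and constrain each block to $[-2,2]^2$. All other blocks stay at zero, with majorizer
$I$. Then $\cG$ is a coupling graph and $F$ is bounded below. Since $f$ is affine in
each block, every positive semidefinite matrix satisfies \eqref{e:major}.

Put $t_i=2^{-i}$ and $s_i=(-1)^i$. Use no extrapolation, and let
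\[
M_a^{(i)}=\begin{pmatrix}4&-s_it_i/2\\-s_it_i/2&t_i^2/8\end{pmatrix},\qquad
M_b^{(i)}=3I,\qquad M_c^{(i)}=\tfrac12M_a^{(i)}.
\]
These matrices are bounded, and they are positive definite because
$\det M_a^{(i)}=t_i^2/4$. We claim that
\[
u^{(i)}=w^{(i)}=(t_i,s_i),\qquad v^{(i)}=(t_i,0)
\]
is a run. All these points are interior to the boxes, so it suffices to check the
unconstrained optimality conditions. The increment of both $u$ and $w$ is
$\Delta=(-t_i/2,-2s_i)$, and
\begin{align*}
M_a^{(i)}\Delta&=(-t_i,0)=-v^{(i)},\\
3(v^{(i+1)}-v^{(i)})&=(-3t_i/2,0)=-(u^{(i+1)}+w^{(i)}),\\
M_c^{(i)}\Delta&=(-t_i/2,0)=-v^{(i+1)}.
\end{align*}
This proves the claim. The limit points have $u=w=(0,\pm1)$ and $v=0$. There
$\nabla_vf=(0,\pm2)$, while $v$ is interior to its box. Neither limit point is a Nash
point. \qed

\section{Proof of Theorem \ref{t:length}}\label{s:plength}

Since $\prox_R$ is nonexpansive, Lemma~\ref{l:cert} gives
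\[
\|x^{(i)}-\prox_R(x^{(i)}-\nabla f(x^{(i)}))\|
\le\|x^{(i)}-\hat x^{(i)}\|+\|\nabla f(x^{(i)})+\zeta^{(i)}\|=O(\eps_i).
\]
Together with \eqref{e:eps}, this proves (a).

Let $\Omega$ be the compact set of limit points of $\{x^{(i)}\}$. By \eqref{e:hat}, it is
also the set of limit points of $\{\hat x^{(i)}\}$. For $\bar x\in\Omega$, lower
semicontinuity gives $F(\bar x)\le F^*$, and \eqref{e:zeta} with $u=\bar x$ gives the
reverse inequality. Thus $F=F^*$ on $\Omega$.

Under the hypothesis of (b) or (c), cover $\Omega$ by finitely many neighborhoods on
which the exponent inequality holds, and let $\theta$ be the largest of their
exponents. Since $F(\hat x^{(i)})\to F^*$, we obtain
$(F(\hat x^{(i)})-F^*)_+=O(\|g^{(i)}\|^{1/\theta})$. By \eqref{e:hat}, the hypothesis of
Lemma~\ref{l:rec} holds, with $\theta=1/2$ in case (c). Hence
\begin{equation}\label{e:sum}
\sum_i\eps_i<\infty,
\end{equation}
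and $\eps_i=O(\rho^i)$ in case (c). The remaining claims follow from \eqref{e:eps},
Lemma~\ref{l:step}(c), and $M_b^{(i)}\succeq\beta I$ for $b\notin\cS$. \qed

\section{Proof of Theorem \ref{t:cdl}}\label{s:pcdl}

The iterates are bounded by Proposition~\ref{p:descent}, the cost is semialgebraic, and
$[B]$ is one-sided. Hence all limit points are critical, \eqref{e:sum} holds, and
$e^{(i)}:=e(x^{(i)})$ converges to some $\bar e$. Put
\[
\eta_i=\eps_i+\|e^{(i)}-\bar e\|\to0.
\]
For $e\in\bbR^N$, define the $D\times Q$ matrix $P(e)$ by
$\ip{d}{P(e)z}=\ip{e}{\cC(d,z)}$. It is linear in $e$, and
\[
\nabla_{d_k}f=-P(e)z_k,\qquad\nabla_{z_k}f=-P(e)^Td_k.
\]
Write $P=P(\bar e)$, and let $P_T$ consist of the columns of $P$ indexed by $T$.

\subsection*{Step 1: Approximate optimality of codes and filters}

By Lemma~\ref{l:step}(c), every intermediate residual in sweeps $i-1$ and $i$ is within
$O(\eta_i)$ of $\bar e$. Apply Lemma~\ref{l:step}(b) to the code update in sweep $i-1$,
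which uses the filter $d_k^{(i)}$. We obtain a subgradient $s_k^{(i)}$ of
$\|\cdot\|_1$ at $z_k^{(i)}$ with
\begin{equation}\label{e:code}
\|\alpha s_k^{(i)}-P^Td_k^{(i)}\|=O(\eta_i).
\end{equation}
Let $\xi_{d_k}^{(i)}$ be the part of $\xi^{(i)}$ that belongs to $d_k$. It is a normal
vector to the unit ball at $d_k^{(i+1)}$. The filter update in sweep $i$ uses the code
$z_k^{(i)}$. Apply Lemma~\ref{l:step}(b) to that update, with $h$ supported on $d_k$, and
use Assumption 4. Since the codes are bounded and $\kappa\le2$,
\begin{equation}\label{e:filter}
\|\xi_{d_k}^{(i)}-Pz_k^{(i)}\|
=O\big(\eps_i\|z_k^{(i)}\|_1^{\kappa/2}+\eta_i\|z_k^{(i)}\|_1\big)
=O\big(\eta_i\|z_k^{(i)}\|_1^{\kappa/2}\big).
\end{equation}
Inequality \eqref{e:epssub}, with only $d_k$ varied, gives
\begin{equation}\label{e:filtergap}
\ip{\xi_{d_k}^{(i)}}{d'-d_k^{(i)}}\le\eps_i^2\quad\text{whenever }\|d'\|\le1.
\end{equation}

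\subsection*{Step 2: The codes converge}

Consider one code coordinate in sweep $i$. Denote its old and new values by $t$ and
$t^+$, its majorizer entry by $\mu$, and its component of $\xi^{(i)}$ by $\omega$. Take
$h$ to be the corresponding unit vector in Lemma~\ref{l:step}(b) and (c). Since the
residuals are bounded, $|\omega|\le C_1\sqrt\mu$ for a constant $C_1$.

If $C_1\sqrt\mu>\alpha/2$, then $|t^+-t|\le\sigma_i/\sqrt\mu\le2C_1\sigma_i/\alpha$.
Otherwise $|\omega|\le\alpha/2$. As $\omega$ is a subgradient of $\alpha|\cdot|$ at
$t^+$, this forces $t^+=0$. The quantity $\gamma_i$ is a sum of nonnegative terms, one
for each filter and each code coordinate. Therefore
\[
\gamma_i\ge\alpha|t|-\omega t\ge\tfrac{\alpha}{2}|t|=\tfrac{\alpha}{2}|t^+-t|.
\]
In both cases $|t^+-t|=O(\eps_i)$. Thus
\begin{equation}\label{e:dz}
\|z^{(i+1)}-z^{(i)}\|=O(\eps_i),
\end{equation}
and $z^{(i)}$ converges to some $\bar z$ by \eqref{e:sum}.

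\subsection*{Step 3: Sign patterns}

We claim that, for all large $i$ and all $k$,
\begin{equation}\label{e:sign}
\|Pz_k^{(i)}\|\ge\alpha\|z_k^{(i)}\|_1.
\end{equation}
For a nonzero sign pattern $\varsigma\in\{0,\pm1\}^Q$ with support $T$, let
\[
\chi(\varsigma)=\min_{\|d'\|\le1}\|P_T^Td'-\alpha\varsigma_T\|.
\]
There are finitely many patterns, so the positive values of $\chi$ are bounded away from
zero. If $z_k^{(i)}\ne0$ has pattern $\varsigma$, then $\chi(\varsigma)=O(\eta_i)$ by
\eqref{e:code}. Hence $\chi(\varsigma)=0$ for large $i$. A minimizer $d'$ then satisfies
$\alpha\|z_k^{(i)}\|_1=\ip{d'}{Pz_k^{(i)}}\le\|Pz_k^{(i)}\|$, which proves
\eqref{e:sign}.

\subsection*{Step 4: The filter gap and the proof of (a)}

Let $i$ be large and $z_k^{(i)}\ne0$. Abbreviate
\[
d=d_k^{(i)},\quad z=z_k^{(i)},\quad m=\|z\|_1,\quad w=Pz/\|Pz\|,\quad
G=\ip{Pz}{w-d}.
\]
Since $\|d\|\le1=\|w\|$, we have $\|w-d\|^2\le2\ip{w}{w-d}$. With \eqref{e:sign}, this
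gives
\begin{equation}\label{e:curv}
G\ge\tfrac12\alpha m\|w-d\|^2.
\end{equation}
Use \eqref{e:filter} and \eqref{e:filtergap} with $d'=w$, noting that
$m^{\kappa/2}=O(\sqrt m)$. Then
\[
G\le\eps_i^2+O(\eta_i\sqrt m)\|w-d\|\le\eps_i^2+O(\eta_i)\sqrt G,
\]
so $G=O(\eta_i^2)$, with a constant independent of $m$. From \eqref{e:sign} and
\eqref{e:curv} we conclude that
\begin{equation}\label{e:gap}
\alpha\|z\|_1-\ip{d}{Pz}\le G=O(\eta_i^2),\qquad m\|w-d\|^2=O(\eta_i^2).
\end{equation}

If $\bar z_k\ne0$, then $m$ is bounded away from zero for large $i$, and
$P\bar z_k\ne0$ by \eqref{e:sign}. Hence
\begin{equation}\label{e:live}
\Big\|d_k^{(i)}-\frac{P\bar z_k}{\|P\bar z_k\|}\Big\|
=O\big(\eta_i+\|z_k^{(i)}-\bar z_k\|\big)\to0.
\end{equation}
This completes the proof of (a).

\subsection*{Step 5: Proof of (b)}

Let $\kappa=2$, and keep the notation of Step 4. Put $q=Pz/m$ and $d^+=d_k^{(i+1)}$. The
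vector $q$ is bounded, $\|q\|\ge\alpha$, and $w=q/\|q\|$. By \eqref{e:filter},
$\|\xi_{d_k}^{(i)}/m-q\|=O(\eta_i)$. For large $i$ the normal vector $\xi_{d_k}^{(i)}$ is
therefore nonzero, so $d^+$ is its normalization. It follows that
\begin{equation}\label{e:dplus}
\|d^+-w\|=O(\eta_i).
\end{equation}
We have $\|z/m\|_1=1$. Applying \eqref{e:code} at $i+1$ and at $i$ gives
\[
\|q\|=\ip{d^+}{q}+O(\eta_i)\le\|P^Td^+\|_\infty+O(\eta_i)
\le\alpha+O(\eta_i+\eta_{i+1}),\qquad
\ip{d}{q}=\alpha+O(\eta_i).
\]
Thus $G/m=\|q\|-\ip{d}{q}=O(\eta_i+\eta_{i+1})$. By \eqref{e:curv}, $\|w-d\|$ is
$O(\sqrt{\eta_i+\eta_{i+1}})$, and with \eqref{e:dplus} we obtain
\begin{equation}\label{e:dd}
\|d_k^{(i+1)}-d_k^{(i)}\|=O\big(\sqrt{\eta_i+\eta_{i+1}}\big)\to0.
\end{equation}
This also holds when $z_k^{(i)}=0$, because the filter is then unchanged.

Let $\varsigma$ and $T$ be the sign pattern and support of $z$. By \eqref{e:code} and
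$\|w-d\|\to0$, we have $P_T^Tw=\alpha\varsigma_T+o(1)$. Since $w$ lies in the range of
$P_T$,
\[
w=(P_T^T)^\dagger P_T^Tw=\alpha(P_T^T)^\dagger\varsigma_T+o(1).
\]
The vectors $\alpha(P_T^T)^\dagger\varsigma_T$ form a finite set $\mathcal D$ that does
not depend on $i$.

If $z_k^{(i)}\ne0$ for only finitely many $i$, the filter is eventually constant.
Otherwise \eqref{e:dplus} shows that it is within $o(1)$ of $\mathcal D$ after each sweep
with $z_k^{(i)}\ne0$, and it does not move in the other sweeps. Its distance to
$\mathcal D$ therefore tends to zero. Its steps also tend to zero, by \eqref{e:dd}, so it
converges to one point of $\mathcal D$. This proves (b).

\subsection*{Step 6: Proof of (c)}

Expanding $\|e^{(i)}\|^2$ around $\bar e$ gives
\[
F(x^{(i)})=\ip{\bar e}{y}-\tfrac12\|\bar e\|^2+\tfrac12\|e^{(i)}-\bar e\|^2
+\sum_{k=1}^K\Big(\alpha\|z_k^{(i)}\|_1-\ip{d_k^{(i)}}{Pz_k^{(i)}}\Big).
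\]
The $k$th summand equals $\ip{z_k^{(i)}}{\alpha s_k^{(i)}-P^Td_k^{(i)}}$, which tends to
zero by \eqref{e:code}. Hence $F^*=\ip{\bar e}{y}-\frac12\|\bar e\|^2$. The summand is zero
if $z_k^{(i)}=0$, and otherwise \eqref{e:gap} bounds it from above. Therefore, for every $y$,
\begin{equation}\label{e:key}
(F(x^{(i)})-F^*)_+=O(\eta_i^2).
\end{equation}

Let $\cN$ be the set in Lemma~\ref{l:generic} for the maps $A$ and $R$ of
\eqref{e:cdl}, and let $y\notin\cN$. Every limit point is critical and has residual
$\bar e$. Cover the compact set of limit points by finitely many neighborhoods from that
lemma. For large $i$, the point $\hat x^{(i)}$ of Lemma~\ref{l:cert} lies in one of them,
so
\[
\|e(\hat x^{(i)})-\bar e\|=O(\|g^{(i)}\|)=O(\eps_i).
\]
Since $\|\hat x^{(i)}-x^{(i)}\|\le\eps_i$, we get $\eta_i=O(\eps_i)$. By \eqref{e:key},
Lemma~\ref{l:rec} now applies with $\theta=1/2$. Thus $\eps_i$, $\eta_i$ and
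$|F(x^{(i)})-F^*|$ decay geometrically. The rates for the codes and filters follow from
\eqref{e:dz}, \eqref{e:live} and, when $\kappa=2$, \eqref{e:dd}. \qed

\section{Proof of Proposition \ref{p:floor}}\label{s:pfloor}

After a rotation, $y=(Y,0)$ with $Y>\alpha+\sqrt\beta$. Write
$u(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $\mathcal I=[\sqrt\beta/2,\sqrt\beta]$.
Consider a sweep that starts from
\[
d_2=u(\vartheta),\qquad z_2=t=\lambda\vartheta,\qquad
\lambda\in\mathcal I,\quad0<\vartheta\le\vartheta_0,\qquad
|z_1-(Y-\alpha)|\le\vartheta_0.
\]
Here $\vartheta_0$ is a sufficiently small constant, and all estimates below are uniform
in $\lambda\in\mathcal I$.

Let $v=y-tu(\vartheta)$. We have $z_1^2>\beta$ and $\|v\|>z_1>0$. The updates of $d_1$ and
$z_1$ are therefore exact minimizations, and they give
\[
d_1^+=v/\|v\|=u(\psi),\qquad\psi=O(\vartheta^2),\qquad z_1^+=\|v\|-\alpha.
\]
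In particular $|z_1^+-(Y-\alpha)|\le t\le\vartheta_0$. The residual is now
$\alpha u(\psi)$. Since $t^2<\beta$, the new filter $d_2^+=u(\vartheta^+)$ is the
normalization of $u(\vartheta)+(\alpha t/\beta)u(\psi)$. The update of $z_2$ is again
exact. Expanding, we find
\begin{align}
\vartheta^+&=\vartheta-\frac{\alpha\lambda}{\beta}\vartheta^2+O(\vartheta^3),
\label{e:theta}\\
t^+&=\alpha\cos(\vartheta^+-\psi)+t\cos(\vartheta^+-\vartheta)-\alpha
=t-\frac{\alpha}{2}\vartheta^2+O(\vartheta^3)>0.\nonumber
\end{align}
Thus $0<\vartheta^+<\vartheta$, and $(\vartheta^+,t^+)$ is a continuous function of
$(\vartheta,t)$ alone. The new ratio is
\[
\lambda^+=\frac{t^+}{\vartheta^+}
=\lambda+\alpha\vartheta\Big(\frac{\lambda^2}{\beta}-\frac12\Big)+O(\vartheta^2).
\]
The bracket equals $-1/4$ at the left endpoint of $\mathcal I$ and $1/2$ at the right
endpoint. Hence the left endpoint is sent to the left of $\mathcal I$, and the right
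endpoint to the right of $\mathcal I$.

We finish with a standard shooting argument. Start from $d_1=u(0)$, $z_1=Y-\alpha$ and
$\vartheta=\vartheta_0$, and regard the ratio $\lambda_i$ in sweep $i$ as a function of
$\lambda_1\in\mathcal I_1:=\mathcal I$. Suppose that $\mathcal I_i$ is a compact interval
on which $\lambda_1,\dots,\lambda_i$ take values in $\mathcal I$, and that $\lambda_i$ maps
it onto $\mathcal I$. Then $\lambda_{i+1}$ is continuous on $\mathcal I_i$ and takes values
on both sides of $\mathcal I$. It therefore maps some compact subinterval
$\mathcal I_{i+1}\subset\mathcal I_i$ onto $\mathcal I$.

Choose $\lambda_1\in\bigcap_i\mathcal I_i$. For this run $\lambda_i\in\mathcal I$ for all
$i$. By \eqref{e:theta}, the increments of $1/\vartheta$ lie between two positive
constants. Hence $\vartheta\asymp1/i$ and $t\asymp1/i$ in sweep $i$. The variables $d_1$,
$z_1$ and $d_2$ are within $O(1/i)$ of $u(0)$, $Y-\alpha$ and $u(0)$, respectively. Thus
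$\|x^{(i)}-\bar x\|\asymp1/i$ for $\bar x=(u(0),Y-\alpha,u(0),0)$. \qed

\end{document}
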